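\documentclass[aps,physrev,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{braket,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Asymptotically optimal quantum state tomography with one setting,\\ a minimal auxiliary system, and a linear number of gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum state tomography determines an unknown density matrix from measurements on many copies. Coupling each copy to an auxiliary system avoids the need to change the measurement basis exponentially many times. For $n$ qubits and $d=2^n$, Zhao \emph{et al.} obtained mean squared Frobenius error about $d^2/N$ from $N$ copies, using two settings, at least $n$ auxiliary (qu)bits, and a quadratic number of gates. This work reaches the same error with one setting, exactly $n$ auxiliary qubits, and $O(n)$ Clifford+$T$ gates. More precisely, for every fixed $c>0$ and all large $n$, an unbiased estimator has error at most $(1+n^{-c})d^2/N$ for every state. No work qubits or random bits are used, and the unknown state passes through a circuit of constant depth. The number of settings and the number of auxiliary qubits are minimal, the gate count is optimal up to a constant factor, and the leading constant of the error is optimal among unbiased single-copy schemes. The measurement has exactly $d^2$ outcomes and asymptotically matches the error of a symmetric informationally complete measurement, whose existence is not assumed.
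\end{abstract}

\maketitle

\section{Introduction}

As quantum processors grow, it becomes harder to determine which state they have prepared. A state $\rho$ of $n$ qubits has $d^2-1$ real parameters, where $d=2^n$, and quantum state tomography (QST) estimates all of them from independent copies. The number of copies is necessarily exponential in $n$. The other costs of the experiment need not be: these are the number of measurement settings, the number of additional qubits, and the number of gates applied to each copy.

Many schemes reduce some of these costs. A complete set of mutually unbiased bases (MUBs) is statistically optimal for linear reconstruction, but has $d+1$ settings~\cite{WF,Scott}. Random circuits give the same accuracy with nearly linear size~\cite{CLLW}, and shallower constructions continue to appear~\cite{DCM}. Cho and Kim obtained the optimal order of sample complexity for unrestricted states at depth $O(\log n)$~\cite{CK}, and H.~Zhao extended this to every rank~\cite{HZhao}. All these methods vary the circuit between copies. One fixed circuit suffices if $n$ auxiliary qubits are measured together with the system~\cite{ABN,DPS}. The simplest example, a tetrahedral measurement on each qubit, has mean squared error about $5^n/N$, exponentially above the optimum of about $4^n/N$. A symmetric informationally complete (SIC) measurement would attain the optimum with $n$ auxiliary qubits~\cite{RBSC,Scott}. However, no general construction in dimension $2^n$ is known to me, and SICs covariant under the Pauli group exist only for $n=1,3$~\cite{GR}. Approximate SICs were constructed in Ref.~\cite{KRSW}. More recently, Zhu and Wang gave covariant measurements with $d^2$ outcomes that approach the SIC efficiency in prime-power dimensions of characteristic at least $5$, and keep a constant fraction of it, at least $4/9$, in dimension $2^n$~\cite{ZW}.\footnote{Ref.~\cite{ZW} is quoted from memory. No proof below depends on it.}

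The starting point of this work is the Auxiliary-Correlated QST (ACQST) of Zhao, Zhang, Zhang, Yu, and Yin~\cite{ACQST}. With two settings and at least $n$ auxiliary bits or qubits, it achieves
\begin{equation}\label{eq:benchmark}
\E\|\hat\rho-\rho\|_F^2\le\frac{d^2+d-1-1/d}{N}.
\end{equation}
Its circuits have depth $O(n)$ and need at least $\binom n2$ entangling gates, since every pair of measured qubits must interact. Those authors identify these gates as the main experimental difficulty. They also show that, in their circuit class, the gate count and the size of the auxiliary system cannot be minimized together.

This work shows that the conflict disappears when the auxiliary qubits are used coherently. One setting, $n$ auxiliary qubits, and $O(n)$ gates give Eq.~\eqref{eq:benchmark} up to a factor $1+n^{-c}$, for any fixed $c$. The main step is to construct an auxiliary state whose overlap with each of its $d^2$ phase-space translates has modulus at least $(1-o(1))/\sqrt d$, and to prepare that state in place with linearly many gates.

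Section~\ref{sec:theory} explains the measurement principle, states the main theorem, and describes the auxiliary state and the circuit. Section~\ref{sec:procedure} gives the preparation and reconstruction procedures. Section~\ref{sec:optimal} compares the resources with lower bounds. The longer proofs are in Appendices~\ref{app:A}--\ref{app:C}.

\section{Theoretical Foundation and Circuits}\label{sec:theory}

\subsection{Measurement Principle}\label{sec:principle}

Write $n=2\ell+m$. Read each of the first $\ell$ pairs of qubits as a digit modulo $4$. The computational basis is then indexed by the group
\[
G=\Z_4^\ell\times\Z_2^m,\qquad |G|=d .
\]
For $y=(y_1,y_2)\in G$, call $y_1$ the \emph{label} and $y_2$ the \emph{data}. The characters of $G$ and the displacement operators are
\[
\chi_b(y)=i^{\,b_1\cdot y_1}(-1)^{b_2\cdot y_2},\qquad
D_{a,b}\ket y=\chi_b(y)\ket{y+a}\qquad(a,b\in G).
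\]
The $d^2$ operators $D_{a,b}/\sqrt d$ form an orthonormal basis for the Frobenius inner product.

We use the generalized Bell measurement with an auxiliary state, as in Ref.~\cite{DPS}. Prepare $n$ auxiliary qubits in a state $\ket\phi=\sum_y\phi(y)\ket y$. Subtract the system register from the auxiliary register, $\ket y\ket{y'}\mapsto\ket y\ket{y'-y}$. Apply the Fourier transform of $G$ to the system, and read out all $2n$ qubits. The system gives $q\in G$ and the auxiliary register gives $f\in G$ with probability
\begin{equation}\label{eq:prob}
P(q,f)=\frac1d\sum_{y,y'}\chi_q(y-y')\,\rho_{yy'}\,\phi(y+f)\,\overline{\phi(y'+f)} .
\end{equation}
Put $A(a,b)=\bra\phi D_{a,b}\ket\phi$. Multiply Eq.~\eqref{eq:prob} by $\overline{\chi_q(a)}\chi_b(f)$ and sum. The sum over $q$ forces $y=y'+a$, and replacing $f$ by $f-y'$ separates the two remaining sums. Hence
\begin{equation}\label{eq:moment}
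\mu(a,b):=\sum_{q,f}P(q,f)\,\overline{\chi_q(a)}\,\chi_b(f)
=\Tr(D_{a,b}^\dagger\rho)\;\overline{A(a,-b)} .
\end{equation}

Suppose that $A$ has no zeros. Let $\hat\mu(a,b)$ be the average of $\overline{\chi_q(a)}\chi_b(f)$ over $N$ runs, and define
\begin{equation}\label{eq:estimator}
\hat\rho=\frac1d\sum_{a,b}\frac{\hat\mu(a,b)}{\overline{A(a,-b)}}\,D_{a,b}.
\end{equation}
By Eq.~\eqref{eq:moment}, this estimator is unbiased. It is the unique matrix for which Eq.~\eqref{eq:prob} returns the observed frequencies, so it is Hermitian and has unit trace. Each averaged variable has modulus one and thus variance $1-|\mu(a,b)|^2$. Orthogonality of the displacements now gives the exact error
\begin{equation}\label{eq:risk}
\E\|\hat\rho-\rho\|_F^2
=\frac1N\Big(\frac1d\sum_{a,b}\frac1{|A(a,b)|^2}-\Tr\rho^2\Big)
\le\frac{d^2}{\eta(\phi)\,N},
\qquad \eta(\phi):=d\min_{a,b}|A(a,b)|^2 .
\end{equation}
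Since $\sum_{a,b}|A(a,b)|^2=d$ and $A(0,0)=1$, we always have $\eta(\phi)\le d/(d+1)$. Equality holds exactly when the measurement is a SIC. The task is therefore to find an easily prepared state with $\eta(\phi)$ close to $1$.

Throughout, gates are counted in the set $\{H,T,\mathrm{CNOT}\}$ with arbitrary connectivity, and constants in $O(\cdot)$ are absolute. The gates $X$, $S$, CS, CCZ, Toffoli, and controlled-$H$ all have exact circuits of constant size over this set, without work qubits.

\begin{theorem}\label{thm:main}
Let $6\le\ell\le n/3$. There is a circuit on $n$ qubits that maps $\ket{0^n}$ to a state $\ket\phi$ with
\[
\eta(\phi)\ge\big(1+10\cdot2^{-\ell/2}\big)^{-2}.
\]
It has $O(n\ell)$ gates, and $O(n+n\ell/\log n)$ gates if $\ell\le n^{1/4}$. With this auxiliary state, the single measurement above satisfies
\[
\E\|\hat\rho-\rho\|_F^2\le\big(1+10\cdot2^{-\ell/2}\big)^{2}\,\frac{d^2}{N}
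\]
for every state $\rho$ and every $N\ge1$.
\end{theorem}

The subtraction and the Fourier transform act separately on each digit of $G$. A binary digit needs one CNOT and one Hadamard gate. A digit modulo $4$ needs a fixed four-qubit circuit of Toffoli, CNOT, CS, and Hadamard gates. These operations thus add $O(n)$ gates in constant depth. Take $\ell=\lceil2c\log_2n\rceil+10$ in Theorem~\ref{thm:main} and use $\|X\|_1\le\sqrt d\,\|X\|_F$. This gives the following result.

\begin{corollary}\label{cor:main}
Fix $c>0$. For all sufficiently large $n$, one fixed circuit of $O((1+c)n)$ gates, acting on the $n$ measured qubits and $n$ auxiliary qubits in $\ket{0^n}$, gives an unbiased estimator with
\[
\E\|\hat\rho-\rho\|_F^2\le(1+n^{-c})\frac{d^2}N,\qquad
\E\,\tfrac12\|\hat\rho-\rho\|_1\le\frac12\sqrt{(1+n^{-c})\frac{d^3}N}
\]
for every $\rho$ and $N$. After the auxiliary state is prepared, the circuit has constant depth.
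\end{corollary}

At the other end of the range, $\ell=\lfloor n/3\rfloor$ gives the factor $1+O(d^{-1/6})$ with $O(n^2)$ gates.

\subsection{The Auxiliary State}\label{sec:state}

Put $K=2^\ell$. Every label can be written uniquely as $x+2y$ with $x,y\in\{0,1\}^\ell$. The state is built from two classical objects.

The first is the relative difference set given by the Teichm\"uller representatives of a Galois ring~\cite{HKCSS,GR}. Appendix~\ref{app:A} gives a direct proof of the properties needed here.

\begin{lemma}\label{lem:rds}
There is a map $g:\F_2^\ell\to\F_2^\ell$ with $g(0)=0$ such that the labels $\tau(x)=x+2g(x)$ have the following property: each label outside $2\Z_4^\ell$ equals $\tau(x)-\tau(x')$ for exactly one ordered pair $(x,x')$. The operation $\ket{x,y}\mapsto\ket{x,y\oplus g(x)}$ takes $O(\ell^2)$ gates and no work qubits.
\end{lemma}

The second is a family of quadratic phase states, of the kind used for MUBs~\cite{WF,CCKS} and in the circuits of ACQST. An \emph{unbiased family on $k$ qubits} consists of symmetric integer $k\times k$ matrices $M_x$, $x\in\F_2^\ell$, such that $M_0=0$ and $M_x-M_{x'}$ is invertible modulo $2$ whenever $x\ne x'$. Its unnormalized states are
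\[
\ket{s_x}=\sum_{z\in\{0,1\}^k}i^{\,z^TM_xz}\ket z .
\]
For a symmetric integer matrix $M$, the value of $z^TMz$ modulo $4$ depends only on $z$ modulo $2$. A direct sum of unbiased families is again an unbiased family.

Split $\F_2^\ell=U\oplus V$ into its first $\lceil\ell/2\rceil$ and last $\lfloor\ell/2\rfloor$ coordinates. Given an unbiased family on the $m$ data qubits, define
\begin{equation}\label{eq:state}
\ket\Phi=\sum_{x\in\F_2^\ell}\ket{\tau(x)}\ket{s_x}
+2\sum_{v\in V}\ket{2v}\ket{s_0}
+\gamma\sum_{u\in U}\ket{2u}\ket{0^m},
\qquad \gamma=(1+i)\,2^{\lceil m/2\rceil}.
\end{equation}

The first sum carries almost all of the norm. A displacement whose label shift lies outside $2\Z_4^\ell$ connects exactly one pair of its terms, and the overlap of that pair has modulus $2^{m/2}$. The other two sums supply the overlaps for the remaining shifts. Their coefficients are chosen so that cancellation is ruled out by divisibility in the Gaussian integers. Difference sets have been used before to control displacement overlaps~\cite{BP}, and adding a basis vector to repair missing overlaps is a device of Ref.~\cite{ZW}. The additional idea here is to attach a different unbiased state to each point of the difference set. The loss then depends only on $\ell$, however large the data register is.

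\begin{proposition}\label{prop:floor}
Let $\ell,m\ge6$. For every unbiased family on $m$ qubits and all $a,b\in G$,
\[
|\bra\Phi D_{a,b}\ket\Phi|\ge2^{m/2},\qquad \|\Phi\|^2\le2^m\big(K+9.2\sqrt K\big).
\]
Since $d=K^22^m$, it follows that $\eta(\Phi/\|\Phi\|)\ge(1+9.2/\sqrt K)^{-2}$.
\end{proposition}

The proof is in Appendix~\ref{app:A}.

\subsection{Quantum Circuit Structure}\label{sec:circuit}

The expensive part of Eq.~\eqref{eq:state} is the \emph{phase gate} of the family,
\[
\ket x\ket z\longmapsto i^{\,z^TM_xz}\ket x\ket z .
\]
Only $2^\ell$ matrices are needed, whereas a complete set of MUBs on the data would need $2^m$. The data can therefore be divided into blocks. Two kinds of block are available.

\begin{lemma}\label{lem:phase}
(a) For every $k\ge\ell$, there is an unbiased family on $k$ qubits whose phase gate takes $O(k\ell)$ gates and no work qubits.

(b) Suppose that $\ell\le n^{1/4}$ and that $n$ exceeds an absolute constant. For some integer $L\in[\sqrt n,3\sqrt n)$, there is an unbiased family on $\ell L$ qubits whose phase gate takes $O(\ell L(1+\ell/\log n))$ gates. It uses $O(\ell L)$ work qubits, which start and end in $\ket0$.
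\end{lemma}

Part (a) alone gives an error factor $1+\varepsilon$ with $O(n\log(1/\varepsilon))$ gates for small fixed $\varepsilon$. Part (b) keeps the cost per qubit bounded while $\varepsilon$ tends to zero. Its work qubits will be borrowed from a part of the data register that has not yet been prepared. Both parts are proved in Appendix~\ref{app:B}.

\section{Algorithm Procedure}\label{sec:procedure}

\subsection{Preparation of the Auxiliary State}\label{sec:prep}

Write the label $x+2(u+v)$ as $\ket{x,u,v}$, with $u\in U$ and $v\in V$. Fix a spare label $\ket\star$ with $x\ne0$ and $u\ne0$, and put $\delta=\sqrt{|3+\gamma|^2-9}$. A \emph{two-level rotation} acts as an element of $SU(2)$ on two computational basis states and fixes all the others. Omitting the common normalization $1/\|\Phi\|$, the preparation has four steps.

\begin{enumerate}
\item Prepare $\ket\Lambda\ket{0^m}$, where
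\begin{equation}\label{eq:label}
\ket\Lambda=2^{m/2}\Big(3\ket{0,0,0}+\sum_{x\ne0}\ket{x,0,0}+2\sum_{v\ne0}\ket{0,0,v}\Big)
+\gamma\sum_{u\ne0}\ket{0,u,0}+\delta\ket\star .
\end{equation}
\item Controlled on $u=0$, apply a Hadamard gate to each data qubit. Apply the phase gate.
\item Apply a two-level rotation to $\ket{0,0,0}\ket{0^m}$ and $\ket\star\ket{0^m}$ that changes their amplitudes from $(3,\delta)$ to $(3+\gamma,0)$.
\item Add $2g(x)$ to the label.
\end{enumerate}

After Step 3 the state is
\[
\sum_x\ket{x,0,0}\ket{s_x}+2\sum_v\ket{0,0,v}\ket{s_0}+\gamma\sum_u\ket{0,u,0}\ket{0^m},
\]
and Step 4 turns it into $\ket\Phi$. Appendix~\ref{app:C} implements these steps inside the $n$ auxiliary qubits and completes the proof of Theorem~\ref{thm:main}.

\subsection{Density Matrix Reconstruction}

Record the observed frequencies in a $d\times d$ table indexed by $(q,f)$. One Fourier transform on $G\times G$ gives all the values $\hat\mu(a,b)$. For each $a$, one Fourier transform on $G$ gives $A(a,\cdot)$ from the amplitudes of $\phi$, and another gives the matrix elements
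\[
\hat\rho_{y+a,\,y}=\frac1d\sum_b\frac{\hat\mu(a,b)}{\overline{A(a,-b)}}\,\chi_b(y).
\]
The total cost is $O(N+d^2\log d)$ arithmetic operations. If a positive estimate is required, replace $\hat\rho$ by the nearest density matrix in Frobenius norm, as in Ref.~\cite{GKKT}. This projection onto a convex set cannot increase the Frobenius error. Both error bounds of Corollary~\ref{cor:main} therefore remain valid, although the estimator becomes biased.

\section{Comparison of Resources}\label{sec:optimal}

Table~\ref{tab} compares Corollary~\ref{cor:main} with earlier schemes and with lower bounds. The lower bounds are standard or elementary~\cite{ACQST,Scott,GM}, and we derive them briefly.

\begin{table}[h]
\caption{Resources for QST of an arbitrary $n$-qubit state. Depth is counted after the auxiliary system is prepared. The first three lower bounds concern single-setting circuits, and the last concerns unbiased single-copy estimators.}\label{tab}
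\begin{ruledtabular}
\begin{tabular}{lccccc}
Scheme & Settings & Auxiliary qubits & Gates & Depth & Bound on $N\,\E\|\hat\rho-\rho\|_F^2$\\
\hline
Product of one-qubit SICs & 1 & $n$ & $O(n)$ & $O(1)$ & $5^n$\\
ACQST~\cite{ACQST} & 2 & $\ge n$ & $\ge\binom n2$ & $O(n)$ & $d^2+d-1-1/d$\\
Corollary~\ref{cor:main} & 1 & $n$ & $O(n)$ & $O(1)$ & $(1+n^{-c})d^2$\\
Lower bound & 1 & $n$ & $n$ & & $d^2+d-1-1/d$\\
\end{tabular}
\end{ruledtabular}
\end{table}

\emph{Auxiliary qubits.} A single setting with $k$ auxiliary qubits has $2^{n+k}$ outcomes. Its measurement operators must span a space of dimension $d^2$, so $k\ge n$. Classical auxiliary bits cannot attain this bound. Indeed, $n$ such bits select one of $d$ orthonormal bases, whose projectors span at most $1+d(d-1)<d^2$ dimensions.

\emph{Gates.} Let the auxiliary qubits start in $\ket0$, and join two qubits whenever a gate acts on both. The measurement is a tensor product over the connected components of this graph. A component with $k\ge1$ measured qubits needs at least $k$ auxiliary qubits, and hence at least $2k-1\ge k$ two-qubit gates. The total is at least $n$.

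\emph{Error.} Use Frobenius-orthonormal coordinates on the traceless Hermitian matrices. At $\rho=I/d$, the Fisher information matrix $J$ of any single-copy measurement $\{E_j\}$ satisfies
\[
\Tr J=d\sum_j\frac{\Tr E_j^2-(\Tr E_j)^2/d}{\Tr E_j}\le(d-1)\sum_j\Tr E_j=d(d-1).
\]
The same bound holds for the average information per copy when several settings are used. For an unbiased estimator, the Cram\'er--Rao and Cauchy--Schwarz inequalities then give
\[
N\,\E\|\hat\rho-\rho\|_F^2\ge\Tr J^{-1}\ge\frac{(d^2-1)^2}{d(d-1)}=d^2+d-1-\frac1d .
\]

\section{Conclusion}

One measurement setting, the smallest possible auxiliary system, and a linear number of gates are together enough for asymptotically optimal unbiased single-copy tomography. Compared with ACQST, the second setting is removed, the gate count falls from quadratic to linear, and the depth applied to the unknown state falls from linear to constant. The leading term of the error is unchanged.

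The result has limitations. The relative excess over $d^2/N$ is $n^{-c}$, whereas it is about $1/d$ for ACQST, and the constants have not been optimized for small systems. The gates are assumed ideal. Optimality concerns the total error for unrestricted states; no low-rank rate or uniform entrywise bound is claimed. The combinatorial Gate Matrix Problem of Ref.~\cite{ACQST} is bypassed by leaving its circuit class, and is not solved. It remains to be determined whether $O(n)$ gates and $n$ auxiliary qubits also allow an exponentially small excess.

\appendix

\section{Overlaps of the Auxiliary State}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:rds}}

Write $\F_K=\F_2(\theta)$ and identify $x\in\F_2^\ell$ with $\sum_{j<\ell}x_j\theta^j$. The square root is an additive bijection of $\F_K$. Hence
\[
(x,y)+(x',y')=\big(x+x',\;y+y'+\sqrt{xx'}\big)
\]
makes $\F_K^2$ an abelian group, in which $2(x,y)=(0,x)$. Every element has order dividing $4$, so there is a homomorphism from $\Z_4^\ell$ that sends the $j$th generator to $(\theta^j,0)$. It sends the label $x+2y$ to $(x,g(x)+y)$, where
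\[
g(x)=\sum_{j<k}x_jx_k\sqrt{\theta^{j+k}} .
\]
This map is bijective. It takes $\tau(x)$ to $(x,0)$, and it takes $2\Z_4^\ell$ to the pairs with first coordinate zero. Now
\[
(x,0)-(x',0)=\big(x+x',\;\sqrt{x'(x+x')}\big).
\]
For $\alpha\ne0$, this equals $(\alpha,\beta)$ exactly when $x'=\beta^2/\alpha$ and $x=x'+\alpha$. This proves the difference property.

To add $g(x)$ to $y$, treat each of the $O(\ell)$ values $w=j+k$ in turn. With fewer than $\ell$ CNOT gates, change coordinates on $y$ so that $\sqrt{\theta^w}$ is a coordinate vector. Add $\sum_{j<k,\,j+k=w}x_jx_k$ to that coordinate with at most $\ell$ Toffoli gates, and undo the change. The total is $O(\ell^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:floor}}

All amplitudes of $\Phi$ and all entries of $D_{a,b}$ lie in $\Z[i]$. Let $\varpi=1+i$. The units of $\Z[i]$ are $\pm1,\pm i$, and $2$ is a unit times $\varpi^2$. Both $\gamma$ and $\bar\gamma$ are divisible by $\varpi^{m+1}$.

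\emph{Data overlaps.} Let $D'$ be the factor of $D_{a,b}$ that acts on the data. With $\Delta=M_{x'}-M_x$ and $e=b_2-M_xa_2$,
\[
\bra{s_x}D'\ket{s_{x'}}=i^{-a_2^TM_xa_2}\sum_z i^{\,z^T\Delta z+2e\cdot z}.
\]
If $x=x'$, the sum is $0$ or $2^m$. If $x\ne x'$, its squared modulus is
\[
\sum_h i^{\,h^T\Delta h+2e\cdot h}\sum_z(-1)^{h^T\Delta z}=2^m,
\]
because only $h=0$ contributes. A Gaussian integer of squared modulus $2^m$ is a unit times $\varpi^m$. Thus
\begin{equation}\label{eq:gauss}
\bra{s_x}D'\ket{s_x}\in2^m\Z[i],\qquad
\bra{s_x}D'\ket{s_{x'}}=\text{unit}\cdot\varpi^m\quad(x\ne x').
\end{equation}

Call each summand of Eq.~\eqref{eq:state} a \emph{component}. It has coefficient $1$, $2$, or $\gamma$. A component with coefficient $1$ or $2$ has data state $s_x$, where $x$ is its label modulo $2$. Expand $\bra\Phi D_{a,b}\ket\Phi$ over ordered pairs of components. A pair contributes only if the left label minus the right label is $a_1$, and then the label register supplies a unit factor.

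\emph{Case I: $a_1\notin2\Z_4^\ell$.} The labels of a contributing pair differ modulo $2$. By Lemma~\ref{lem:rds}, exactly one such pair has both coefficients equal to $1$. By Eq.~\eqref{eq:gauss}, it contributes a unit times $\varpi^m$. Every other pair either has a coefficient $\gamma$, or has a coefficient $2$ and a data overlap divisible by $\varpi^m$. Its contribution is therefore divisible by $\varpi^{m+1}$. The total is divisible by $\varpi^m$ but not by $\varpi^{m+1}$. It is thus nonzero and has modulus at least $2^{m/2}$.

\emph{Case II: $a_1\in2\Z_4^\ell$.} The labels of a contributing pair agree modulo $2$. If neither coefficient is $\gamma$, the two data states are equal, and the contribution is divisible by $2^m$. If both coefficients are $\gamma$, it is divisible by $|\gamma|^2$ and hence by $2^m$. The remaining pairs contribute
\[
\gamma\bra\Psi D_{a,b}\ket\Xi+\bar\gamma\bra\Xi D_{a,b}\ket\Psi,\qquad
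\ket\Psi=\sum_{v\in V}c_v\ket{2v}\ket{s_0},\quad
\ket\Xi=\sum_{u\in U}\ket{2u}\ket{0^m},
\]
where $c_0=3$ and $c_v=2$ for $v\ne0$. There is exactly one pair $(u,v)$ with $a_1=2u+2v$. Also, $\chi_b=\pm1$ on the supports of $\Psi$ and $\Xi$, and all amplitudes of $s_0$ equal $1$. The displayed quantity is therefore
\[
c_v(\pm\gamma\pm\bar\gamma)=\text{unit}\cdot c_v\,2^{\lceil m/2\rceil+1},
\]
for each of the four choices of signs. It is not divisible by $2^m$, since $\lceil m/2\rceil+2<m$ for $m\ge6$. The total is consequently a nonzero multiple of $2^{\lceil m/2\rceil+1}$, and its modulus exceeds $2^{m/2}$.

\emph{Norm.} Distinct components have distinct labels, except for the three at label $0$, whose data states add up to $3\ket{s_0}+\gamma\ket{0^m}$. Hence
\[
\|\Phi\|^2=2^m(K+4|V|+4)+|\gamma|^2|U|+6\operatorname{Re}\gamma
\le2^m\big(K+4|U|+4|V|+5\big),
\]
where we used $|\gamma|^2\le4\cdot2^m$ and $\operatorname{Re}\gamma\le2^{m-3}$. Finally, $4(|U|+|V|)\le6\sqrt2\sqrt K<8.5\sqrt K$, and $5\le0.625\sqrt K$ for $K\ge64$. \qed

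\section{Circuits for the Phase Gate}\label{app:B}

For a symmetric $0/1$ matrix $M$,
\[
z^TMz=\sum_jM_{jj}z_j+2\sum_{j<j'}M_{jj'}z_jz_{j'}.
\]
The phase $i^{z^TMz}$, controlled on one qubit, thus takes one CS or CCZ gate for each nonzero entry on or above the diagonal.

\subsection{Proof of Lemma~\ref{lem:phase}(a)}

By taking direct sums, we may assume that $\ell\le k<2\ell$. Write $\F_{2^k}=\F_2(\zeta)$, identify $x$ with $\sum_{j<\ell}x_j\zeta^j$, and fix a nonzero linear functional $\lambda:\F_{2^k}\to\F_2$. Define
\[
(M_x)_{jj'}=\lambda(x\zeta^{j+j'})\in\{0,1\},\qquad0\le j,j'<k .
\]
Modulo $2$, the difference $M_x-M_{x'}$ represents the bilinear form $(z,z')\mapsto\lambda((x+x')zz')$. This form is nondegenerate for $x\ne x'$, so the family is unbiased.

On each of the $2k-1$ antidiagonals, all entries equal one linear form in $x$. If that form is nonzero, compute it in place on a qubit of $x$ with fewer than $\ell$ CNOT gates. Apply the $O(k)$ controlled phases of the antidiagonal, and undo the CNOT gates. The total is $O(k^2)=O(k\ell)$. \qed

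\subsection{Proof of Lemma~\ref{lem:phase}(b)}

The proof combines Valiant's idea of placing generic weights on a superconcentrator~\cite{Valiant} with the use of shifts as cheap multipliers, familiar from array codes~\cite{BR}. It uses two published facts.
\begin{itemize}
\item For every $k$, there is a directed acyclic graph with $k$ inputs, $k$ outputs, and $O(k)$ edges, in which any $j\le k$ inputs can be joined to any $j$ outputs by $j$ vertex-disjoint paths~\cite{Valiant,Pippenger}. Inputs have no incoming edges and outputs have no outgoing edges. Such a graph is called a superconcentrator.
\item If $h$ is a power of $3$, then $t^{2h}+t^h+1$ is irreducible over $\F_2$~\cite{vanLint}.
\end{itemize}

\emph{The field.} Choose such an $h$ with $L=2h\in[\sqrt n,3\sqrt n)$. Let $F=\F_2[t]/(t^{2h}+t^h+1)$, with basis $1,t,\dots,t^{L-1}$. Here $t^{3h}=1$, and every power of $t$ is a sum of at most two basis elements. Adding $t^e$ times one $F$-register to another therefore takes at most $2L$ CNOT gates.

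Let $\lambda:F\to\F_2$ extract the coefficient of $1$, and put $Q_{jj'}=\lambda(t^{j+j'})$ for $0\le j,j'<L$. We have $\lambda(t^e)=1$ exactly when $e\equiv0$ or $2h\pmod{3h}$. Thus $Q$ has at most two nonzero entries per row.

\emph{The control code.} There is a linear map $C:\F_2^\ell\to\F_2^{8\ell}$ such that $C(x)$ has weight at least $\ell$ for every $x\ne0$. Indeed, for a uniformly random linear map, a given $x\ne0$ fails with probability at most
\[
2^{-8\ell}\sum_{j\le\ell}\binom{8\ell}j\le2^{-8\ell}(8\mathrm e)^\ell<2^{-3\ell},
\]
and there are fewer than $2^\ell$ such $x$. Let $S_x$ be the support of $C(x)$.

\emph{The linear network.} Take a superconcentrator with $8\ell$ inputs, $8\ell$ outputs, and $W=O(\ell)$ edges. Give each edge an independent variable as its weight. Feed $z\in F^\ell$ into the first $\ell$ inputs and zero into the others. At every other vertex, take the weighted sum of the incoming values. The output is $Bz$, where $B$ is an $8\ell\times\ell$ matrix of polynomials of degree at most $W$. Write $B_S$ for the rows indexed by a set $S$.

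For $x\ne0$, the polynomial $\det(B_{S_x}^TB_{S_x})$ is nonzero. To see this, join the first $\ell$ inputs to $\ell$ outputs in $S_x$ by disjoint paths. Give the edges of these paths weight $1$ and all other edges weight $0$. Then $B_{S_x}$ consists of a permutation matrix and zero rows, so $B_{S_x}^TB_{S_x}=I$. The product of these determinants over $x\ne0$ is therefore a nonzero polynomial, of degree at most $R=2^{\ell+1}W\ell$.

Put
\[
s=\left\lceil\frac{4\log_2(2R)}{\log_2n}\right\rceil=O(1+\ell/\log n).
\]
For $\ell\le n^{1/4}$ and large $n$, we have $s\le n^{1/4}$. The set $\Omega\subset F$ of sums of $s$ distinct basis elements then has size
\[
\binom Ls\ge(L/s)^s\ge n^{s/4}\ge2R .
\]
A nonzero polynomial of degree at most $R$ cannot vanish on all of $\Omega^W$. Fix weights in $\Omega$ for which every $B_{S_x}^TB_{S_x}$, $x\ne0$, is invertible over $F$.

\emph{The family.} Let $B_j$ be the $L\times\ell L$ binary matrix of the map $z\mapsto(Bz)_j$. Define, over the integers,
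\[
M_x=\sum_{j\in S_x}B_j^TQB_j .
\]
Then $M_0=0$. Since $C$ is linear, $M_x-M_{x'}$ represents modulo $2$ the bilinear form
\[
(z,z')\longmapsto\lambda\big(z^TB_S^TB_Sz'\big),\qquad S=S_{x+x'},
\]
on $F^\ell$. For $x\ne x'$ and $z\ne0$, the argument of $\lambda$ takes every value in $F$ as $z'$ varies. The form is thus nondegenerate, and the family is unbiased.

\emph{The circuit.} Evaluate the network in topological order, with one work register for each non-input vertex. This takes $O(WsL)$ CNOT gates and $O(\ell L)$ work qubits. For each output $j$, compute the bit $C(x)_j$ into a work qubit. Controlled on that bit, apply $i^{y^TQy}$ to the output word $y=(Bz)_j$, and then erase the bit. This costs $O(\ell+L)$ gates per output. Finally, reverse the network.

Because $y^TQy$ modulo $4$ depends only on $y$ modulo $2$, the accumulated phase is $i^{z^TM_xz}$. The total gate count is $O(s\ell L)$. \qed

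\section{Completion of the Proof of Theorem~\ref{thm:main}}\label{app:C}

Here $m=n-2\ell\ge\ell\ge6$. We use three synthesis results.
\begin{itemize}
\item A NOT with $k$ controls takes $O(k)$ Toffoli gates if one further qubit, in an arbitrary state, is available~\cite{Barenco}.
\item An $SU(2)$ gate with $k$ controls takes $O(k)$ Toffoli and CNOT gates and $O(1)$ arbitrary one-qubit gates, with no further qubit~\cite{Barenco}.
\item Any one-qubit gate can be approximated to operator-norm error $\varepsilon\le1/2$, up to a global phase, by $O(\log(1/\varepsilon))$ gates $H$ and $T$~\cite{Selinger}.
\end{itemize}
Conjugation by $O(n)$ $X$ and CNOT gates turns a two-level rotation into an $SU(2)$ gate with $n-1$ controls. A two-level rotation therefore costs $O(n)$ gates and $O(1)$ arbitrary one-qubit gates. We first allow $O(1)$ arbitrary one-qubit gates in total, and remove them at the end.

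\emph{Step 1.} Borrow two data qubits as a flag with values $0,1,2,3$. Put $\delta'=(4\cdot2^m+6\operatorname{Re}\gamma)^{1/2}$. A suitable two-qubit flag state, followed by $O(\ell)$ flag-controlled Hadamard gates, gives
\[
\delta'\ket{0,0,0}\ket0+2^{m/2}\sum_x\ket{x,0,0}\ket1+2\cdot2^{m/2}\sum_v\ket{0,0,v}\ket2+\gamma\sum_u\ket{0,u,0}\ket3
\]
up to normalization. XOR the flag with $1$ if $x\ne0$, with $2$ if $v\ne0$, and with $3$ if $u\ne0$. This takes $O(\ell)$ gates. Every nonzero label that is present now has flag $0$ and the amplitude required by Eq.~\eqref{eq:label}.

The part with label $0$ is supported on four basis states and has squared norm
\[
\delta'^2+5\cdot2^m+|\gamma|^2=9\cdot2^m+\delta^2 .
\]
A bounded number of two-level rotations among those four states and $\ket\star\ket0$ therefore turns it into $(3\cdot2^{m/2}\ket{0,0,0}+\delta\ket\star)\ket0$. This prepares $\ket\Lambda\ket{0^m}$ with $O(n)$ gates.

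\emph{Step 2.} On any set of data qubits in $\ket0$, Hadamard gates controlled on $u=0$ cost $O(n)$ gates in total. Compute the condition into one qubit of the set, use it to control the others, and erase it. Then treat that last qubit with a multiply controlled NOT, conjugated by the Clifford+$T$ gate that turns $X$ into $H$.

For the general bound, do this on all data qubits and apply Lemma~\ref{lem:phase}(a) with $k=m$. The cost is $O(n\ell)$. This also gives the sharper bound when $n$ is below an absolute constant.

Now let $\ell\le n^{1/4}$ with $n$ large. Let $r_0=O(\ell L)=O(n^{3/4})$ bound the workspace of Lemma~\ref{lem:phase}(b), with $r_0\ge\ell$. Divide the data into blocks of $\ell L$ qubits and a remainder of $r$ qubits, where $r_0\le r<r_0+\ell L$.

First apply the controlled Hadamard gates to all the blocks. Then apply the phase gate of Lemma~\ref{lem:phase}(b) to one block at a time. The remainder is still in $\ket{0^r}$ and serves as workspace. Finally, apply the controlled Hadamard gates and the phase gate of Lemma~\ref{lem:phase}(a) to the remainder. This implements Step 2 for the direct sum of the families, at a cost of
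\[
O\big(n(1+\ell/\log n)\big)+O(r\ell)=O(n+n\ell/\log n),
\]
since $r\ell=O(\ell^2\sqrt n)=O(n)$.

\emph{Steps 3 and 4.} These cost $O(n)$ and $O(\ell^2)$ gates, which is within the stated bound in both ranges of $\ell$.

\emph{The finite gate set.} The circuit so far prepares $\Phi/\|\Phi\|$ exactly and contains $O(1)$ arbitrary one-qubit gates. Approximate these with total error at most $4^{-n}$, which adds $O(n)$ gates. Let $\phi$ be the state now prepared. Each number $\sqrt d\,|A(a,b)|$ changes by at most $2\cdot2^{-3n/2}$. Proposition~\ref{prop:floor} gives
\[
\sqrt{\eta(\phi)}\ge\frac1{1+9.2/\sqrt K}-2\cdot2^{-3n/2}\ge\frac1{1+10/\sqrt K}.
\]
The last step holds because the two fractions differ by more than $0.1/\sqrt K$ when $K\ge64$, and $n\ge3\ell$.

The estimator in Eq.~\eqref{eq:estimator} uses the overlaps of this state $\phi$, so it is exactly unbiased. Equation~\eqref{eq:risk} now gives the error bound of Theorem~\ref{thm:main}. \qed

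\end{document}
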